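# How Many Records Can Stochastic Gradient Langevin Dynamics Expose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heller and Fetaya showed that Stochastic Gradient Langevin Dynamics (SGLD) can reveal a training record before it converges, even when a posterior sample is differentially private. This paper asks how many records are at risk from an adversary who knows all the others. The answer depends on how the minibatches are drawn. In their one-parameter regression problem, a single cyclic epoch can expose almost all of the $n$ records, whereas sampling with replacement exposes only $O(\log^2 n)$ of them at any step. More generally, for any model with $d$ parameters, $k$ epochs of sampling with replacement expose $O(kd\log\frac{R^2}{d\eta})$ records, where $\eta$ is the step size and $R$ bounds the size of the iterates. The bound needs no clipping, convexity or mixing. It extends to groups of records and is tight up to an absolute constant.

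## I. Introduction

A model trained on personal data may disclose who contributed to it. Differential Privacy (DP) [4] rules this out even for an adversary who knows every record but one. A sample from a Bayesian posterior is often differentially private [3], and SGLD [2] is a common way to approximate such a sample.

Heller and Fetaya [1] showed that the approximation can lose the privacy of its target. For a Bayesian linear regression problem with a private posterior, they found two neighbouring datasets that SGLD separates in the *interim region*, after the first steps and before convergence. In their example all records but one are identical, and the exceptional record is the one revealed.

One such record is enough to refute DP. It does not tell us whether the failure affects a few participants or all of them. Moreover, the proof in [1] uses cyclic SGLD, which visits each record once per epoch, and the authors expect sampling with replacement to behave in the same way. We find that both versions fail DP, but that they put very different numbers of records at risk.

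The reason is that a full pass over the data can compute a checksum, and a single number then identifies any missing record. Under sampling with replacement, a constant fraction of the records is missing from each epoch by chance. To notice that a record is missing permanently, the algorithm has to keep track of it, and $d$ noisy parameters can track only a limited number of records at once.

**Our Contributions:**

- We bound the number of records exposed by SGLD with replacement, for every model and every dataset. The bound is logarithmic in the gradient norm. It also applies to noiseless algorithms with finite memory.
- We prove a matching lower bound. Together, the bounds determine up to a constant how detectable a random replacement of $m$ records can be.
- In the regression problem of [1], we show that the largest number of exposed records is $(1-o(1))n$ for cyclic SGLD and $(\log n)^{2-o(1)}$ for SGLD with replacement.

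Thus, when the dataset is large relative to the model and the number of epochs, sampling with replacement protects most records without any change to the update rule.

## II. Related Work

Reference [3] bounds the privacy loss of SGLD by composition. Bounds for the last iterate that are uniform in time are known for convex losses [5], [6] and for some regularized non-convex losses [7]. Reference [8] bounds the Hellinger distance between runs on neighbouring datasets. All of these bounds grow polynomially with the gradient sensitivity. They give no information after one epoch in the example of [1].

Per-instance privacy [9] and individual accounting [10] give each record its own guarantee. Reference [11] develops such guarantees for DP-SGD and shows that similar gradients help. These analyses compose per-step bounds, so they also cover the release of the whole trajectory. That approach cannot give our result: in the regression problem with evenly spaced covariates, the trajectory of the first epoch identifies every record it samples. Reference [12] studies empirically whether the randomness of SGD provides privacy by itself.

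Information-theoretic analyses bound what the output reveals about a random dataset [13], [14]. We use the same Gaussian channel estimate as [13], once per block of steps. However, the size of the output alone cannot limit our adversary, since $\log_2(n+1)$ bits suffice to name a missing record.

Reference [15] shows that shuffling can be less private than Poisson sampling for DP-SGD. Reference [16] shows that fixing the number of times each record participates can improve worst-case DP. Both concern clipped gradients and worst-case pairs of datasets. In our setting, the randomness of the participation counts is what provides protection.

The closest work in technique is Shamir's memory–sample tradeoff for detecting a biased coordinate [17]. We borrow its ideas of grouping a stream into blocks and comparing all alternatives with one reference process. For one record and finite memory, our upper bound has the same shape as its sparse PCA bound. Our alternatives remove whole groups of points from the support, so the Kullback–Leibler divergence of the reference process from them can be infinite. We handle this with a Hellinger chain rule of the type found in [18], [19], and with entropy contraction for uniform subsets, a special case of [20]. Short proofs of both tools are included.

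## III. Background

### A. Differential Privacy

**Definition III.1.** Distributions $P,Q$ are $(\epsilon,\delta)$-*indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if this holds for its outputs on every two datasets that differ in one record.

We measure distinguishability by the squared Hellinger distance
$$H^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2\in[0,1].$$
The distance $H$ is a metric, cannot increase under post-processing, and satisfies $H^2\le \mathrm{TV}\le\sqrt2H$ and $2H^2\le \mathrm{KL}$. All logarithms are natural unless a base is shown.

By Cauchy–Schwarz, $p\le e^\epsilon q+(\sqrt p-\sqrt q)^2/(1-e^{-\epsilon})$. Integrating gives the following conversion.

**Proposition III.2.** For every $\epsilon>0$, any $P,Q$ are $\left(\epsilon,\frac{2H^2(P,Q)}{1-e^{-\epsilon}}\right)$-indistinguishable.

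### B. Stochastic Gradient Langevin Dynamics

A model consists of a prior $p(\theta)$ on $\mathbb R^d$ and a log-likelihood $\ell_z(\theta)$ for each record $z$, with $\log p$ and $\ell_z$ differentiable. On a dataset of size $n$, SGLD draws $\theta_0$ independently of the data and iterates
$$\theta_t=\theta_{t-1}+\frac\eta2\Big(\nabla\log p(\theta_{t-1})+\frac nb\sum_{z\in B_t}\nabla\ell_z(\theta_{t-1})\Big)+\sqrt\eta\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).\tag{1}$$
It releases $\theta_T$ and keeps its minibatches secret.

Unless stated otherwise, $B_t$ consists of $b$ independent uniform draws from the dataset. We call this sampling *with replacement*. *Cyclic* SGLD instead shuffles the dataset once and reads it in that order. The number of epochs is $k=\lceil Tb/n\rceil$.

### C. Exposure

Fix a *pool* of $N=n+m$ records, where $1\le m\le n$. For an $m$-subset $S\subset[N]$, let $D_S$ be the pool without the records indexed by $S$. Let $P_S$ be the law of the output on $D_S$.

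**Definition III.3.** For a uniformly random pair $(S,S')$ of disjoint $m$-subsets, set
$$\Delta_m=\mathbb E\,H^2(P_S,P_{S'}).$$
For $m=1$, the *exposure* of the pool is
$$\mathcal E=(n+1)\Delta_1=\sum_{i=1}^{n+1}\ \frac1n\sum_{j\ne i}H^2(P_i,P_j).$$

The datasets $D_i$ and $D_j$ are neighbours, and an adversary who tests between them knows both. The $i$th summand lies in $[0,1]$ and measures how well record $i$ can be told apart from a typical substitute. Hence $\mathcal E$ counts the records at risk, weighted by their distinguishability. The example of [1] corresponds to a pool with $n$ identical records and one other, so it has $\mathcal E\le2$.

## IV. Theoretical Results

We want a bound on $\mathcal E$ that holds for every pool. Our only assumption concerns the size of the iterates. We say that SGLD has *radius* $R$ on a pool if $\mathbb E\|\theta_t\|^2\le R^2$ for all $0\le t\le T$ and every fixed sequence of minibatches from the pool. Write
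$$L=\log\frac{R^2}{d\eta}.$$

**Theorem IV.1.** Consider SGLD with replacement.

(a) For every model, every batch size $b\le n/2$, and every pool on which SGLD has radius $R$,
$$\Delta_m\le 32\,\frac{mkdL}{n}.$$

(b) There is an absolute constant $C$ with the following property. For all positive integers $n,m,k,d$ and all $\eta,R>0$ with $n\ge Cm$ and $L\ge C\log(k+\log n)$, there are a smooth model with a Gaussian prior and a pool such that SGLD, started from the prior with $b=1$ and $T=kn$, has radius $R$ and
$$\Delta_m\ge\frac1C\min\Big\{1,\frac{mkdL}{n}\Big\}.$$

In this range, the largest possible exposure is therefore $\Theta(\min\{n,kdL\})$. The dependence on $m$ is linear, whereas changing one record at a time and using the triangle inequality would give $m^2$.

The radius assumption is mild. Suppose that the prior and the initialization are $\mathcal N(0,I_d/\alpha)$, that $\eta\alpha\le2$, and that $\|\nabla\ell_z\|\le G$. Unrolling (1) shows that $R=nG/\alpha+\sqrt{2d/\alpha}$ is valid for all $T$. Thus the gradient norm enters only through a logarithm.

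Next, consider the regression problem of [1]:
$$y\mid x,\theta\sim\mathcal N(\theta x,\beta^{-1}),\qquad\theta\sim\mathcal N(0,\alpha^{-1}),\qquad x_l\le x\le x_h,\qquad |y/x-c|\le n^{\gamma_1}.\tag{2}$$
The constants $\alpha,\beta>0$ and $0<x_l<x_h$ are fixed, and $c=n^{\gamma_2}$ with fixed $1<1+\gamma_1<\gamma_2<3/2$. As in [1], SGLD starts from the prior and uses $b=1$ and $\eta=2/(\alpha+n\beta x_h^2)^2$.

On this domain, neighbouring posterior means differ by $o(1)$ posterior standard deviations, and the ratio of the variances tends to one. Hence a posterior sample is $(\epsilon,\delta)$-DP for any fixed $\epsilon,\delta>0$ once $n$ is large [1].

**Theorem IV.2.** For problem (2), as $n\to\infty$:

(a) After one epoch of cyclic SGLD, a pool whose covariates are evenly spaced in $[x_l,x_h]$ has $\mathcal E=(1-o(1))n$.

(b) For SGLD with replacement, $\mathcal E=O(\log^2n)$, uniformly over all pools and all $T$.

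(c) For SGLD with replacement, some pool and some $T$ have $\mathcal E=\Omega(\log^2n/\log\log n)$.

These results have three limitations. The upper bounds concern most records and do not imply DP. Theorem IV.1(a) is informative only when $n\gg kdL$, although Lemma IV.6 allows $dL$ to be replaced by a log-determinant that can be much smaller. Finally, we do not close the $\log\log n$ gap in Theorem IV.2.

### A. Sampling with Replacement

Most of the proof of Theorem IV.1(a) applies to any *sequential learner*. This is an algorithm whose initial state is independent of the data, and whose next state depends only on the step number, the current state, the current minibatch and fresh randomness. The state space is assumed to be standard Borel.

Divide the run into blocks of $\tau=\lfloor n/(2b)\rfloor$ steps. Each block uses at most $h=\tau b\le n/2$ draws, and there are $r\le4k$ blocks.

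The draws of a block can be generated by first choosing a uniform $h$-subset $A$ of the dataset, and then using only $A$. If $S$ is uniformly random, then given $A$ it is a uniform $m$-subset of the complement of $A$ in the pool. This complement has at least $n/2$ elements. By the next lemma, only a small share of what a block retains about $A$ concerns $S$.

**Lemma IV.3.** Let $U$ be a uniform $u$-subset of $[N]$, and let $S$ be a uniform $m$-subset of $U$. If $Y$ is conditionally independent of $S$ given $U$, then
$$I(S;Y)\le\frac mu\, I(U;Y).$$

We cannot simply add this bound over the blocks. The same set $S$ is missing in every block, so a learner may form a guess about $S$ and then devote its memory to checking it.

We therefore introduce a *reference run*, which draws a fresh uniform $S$ for each block. Let $A_s$ be its subset in block $s$, let $Y_s$ be its state after that block, and let $\bar P$ be the law of its output. The following chain rule takes all expectations under the reference run.

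**Lemma IV.4.** Let $P,Q$ be the laws of two Markov chains $(Y_0,\dots,Y_r)$ with the same initial law and with kernels $K_s$ and $K'_s\ll K_s$, respectively. Then
$$H^2(Q,P)\le2\sum_{s=1}^r\mathbb E_P\,\mathrm{KL}\big(K'_s(Y_{s-1},\cdot)\,\|\,K_s(Y_{s-1},\cdot)\big).$$

Since the reference run does not depend on the true $S$, the average over $S$ can be moved inside the expectation. This gives the general bound.

**Proposition IV.5.** Let $I_s=I(A_s;Y_s\mid Y_{s-1})$ in the reference run. Every sequential learner that samples with replacement, with $b\le n/2$, satisfies
$$\mathbb E_S H^2(P_S,\bar P)\le\frac{4m}n\sum_{s=1}^rI_s,\qquad\Delta_m\le\frac{16m}n\sum_{s=1}^rI_s.$$
The same bounds hold if the states at the ends of all blocks are released.

For example, if the state fits in $M$ bits, then $I_s\le M\log2$ and $\Delta_m\le45\,mkM/n$. This covers finite-precision SGD and Adam without any added noise. For SGLD, the Gaussian noise limits the precision.

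**Lemma IV.6.** In the reference run of SGLD, write $Y_s=V_s+\sqrt\eta\,\xi$, where $\xi$ is the last noise vector of block $s$. Let $\Xi_s$ consist of $Y_{s-1}$ and the other noise vectors of the block, and let $\Sigma_s=\mathbb E\,\mathrm{Cov}(V_s\mid\Xi_s)$. Then
$$I_s\le\tfrac12\log\det(I_d+\Sigma_s/\eta)\le\tfrac12dL.$$

Proposition IV.5, Lemma IV.6 and $r\le4k$ prove Theorem IV.1(a). When the updates contract, only the last part of the run matters.

**Lemma IV.7.** Let $F_B(\theta)$ denote update (1) without its noise. Suppose that the radius is $R$ for all $T$, and that for some $a\in(0,1]$ and every $D_S$,
$$\mathbb E_B\|F_B(\theta)-F_B(\theta')\|\le(1-a)\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$
Set $T_0=\lceil a^{-1}\log(nR/\sqrt\eta)\rceil$ and $k_0=\lceil bT_0/n\rceil$. Then, for $b\le n/2$ and every $T$,
$$\Delta_m\le\frac{96\,mk_0dL+6}{n}.$$

The proofs for this subsection are in Appendix A.

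### B. A Matching Lower Bound

The output of SGLD carries $O(dL)$ bits, so one might expect the factor $k$ to be unnecessary. It is necessary because memory can be reused.

Consider an automaton that works through a list of records numbered $1,\dots,W+J$ and waits for $W$ of them at a time. Its state is $(p,O)$, where $O\subset[p]$ is the set of $W$ awaited records. It starts at $(W,[W])$. If $p<W+J$ and it reads a record $o\in O$, it moves to
$$\big(p+1,\ (O\setminus\{o\})\cup\{p+1\}\big).$$
Otherwise it stays where it is. Record $i$ is *crossed off* in state $(p,O)$ if $i\le p$ and $i\notin O$. A record that is missing from the dataset is never crossed off.

Storing an arbitrary set $O$ would lose a logarithmic factor. We therefore allow only states with
$$\sum_{o\in O}(p-o)\le6W^2.\tag{3}$$
A move that would violate (3) leads to an absorbing failure state, in which nothing is crossed off.

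**Lemma IV.8.** Suppose that $W\ge12$, $J\le kW/2$ and $4(J+2)\le e^W$. Then the automaton has at most $e^{5W}$ states. After $kn$ uniform draws from a dataset of size $n$ that contains the whole list, the expected number of crossed-off records is at least $J/2$.

Each coordinate of SGLD can simulate one such automaton with $W$ proportional to $L$. Giving the coordinates disjoint lists proves Theorem IV.1(b). The details are in Appendix B.

### C. Bayesian Linear Regression

In problem (2), a step on record $(x,y)$ multiplies the distance to $c$ by a factor $1-a(x)$, up to smaller additive terms. Over a full pass, the product of these factors does not depend on the order, so it acts as a checksum.

**Lemma IV.9.** Let $\kappa=(\gamma_2-1-\gamma_1)/2$. After one epoch of cyclic SGLD, $H^2(P_i,P_j)\to1$ uniformly over all pools and all pairs with $|x_i-x_j|\ge n^{-\kappa}$.

For evenly spaced covariates this covers all but an $o(1)$ fraction of the pairs, which proves Theorem IV.2(a).

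By Claim C.1 in the appendix, Lemma IV.7 applies with $a=\Theta(1/n)$ and $R=O(n^{3/2})$. Both $k_0$ and $L$ are then $O(\log n)$, which proves part (b).

With replacement, the product records how often each covariate was drawn. Suitable covariates place the counts of different groups in different digits of its logarithm.

**Lemma IV.10.** For SGLD with replacement and large $n$, there are a time $T$, a pool, and a set $X$ of $\Theta(\log^2n/\log\log n)$ records such that $H^2(P_i,P_j)\ge0.04$ for all $i\in X$ and $j\notin X$. There are also a pool and a pair for which $H^2(P_i,P_j)\to1$.

The first statement proves part (c). The second confirms that the failure of worst-case DP found in [1] persists under sampling with replacement. Both lemmas are proved in Appendix C.

## V. Consequences for Empirical Attacks

Privacy audits such as those in [1], [21] train on two known neighbouring datasets and try to tell the outputs apart. We report no experiments. The following corollaries limit every attack of this kind, under the conditions of Theorem IV.1(a).

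**Corollary V.1.** For $\epsilon,\delta>0$, every pool of $n+1$ records has an exceptional set of size at most
$$\frac{128\,kdL}{(1-e^{-\epsilon})\delta}$$
such that $P_i$ and $P_j$ are $(\epsilon,\delta)$-indistinguishable for all $i,j$ outside it.

*Proof.* Proposition IV.5 and Lemma IV.6 give $\sum_iH^2(P_i,\bar P)\le16kdL$. Discard the indices whose term exceeds $(1-e^{-\epsilon})\delta/8$. For the remaining pairs, apply the triangle inequality and Proposition III.2. ∎

**Corollary V.2.** Let $D$ consist of $n$ i.i.d. records, and obtain $D'$ by resampling $m$ of them. Suppose that the radius on the resulting pool is almost surely $R$. For an adversary given $D$, $D'$ and one output, the expected difference between the true and false positive rates is at most $8\sqrt{mkdL/n}$.

*Proof.* The $n+m$ records are exchangeable, so the expected squared Hellinger distance between the two output laws is $\mathbb E\Delta_m$. Use $\mathrm{TV}\le\sqrt2H$ and Jensen's inequality. ∎

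When $n\gg kdL$, a successful audit must therefore select or craft its target record. Cyclic SGLD behaves differently. By Lemma IV.9, in problem (2) with covariates from any fixed non-atomic distribution, the advantage on a random record tends to one.

For a numerical example, Fig. 1 of [1] uses $n=17{,}864{,}389$, $\alpha=2$, $\beta=1$, $x_h=1.8$ and $\gamma_1=0.1$. It shows that cyclic SGLD is not $(38,0.001)$-DP after 48 epochs. For these values and any $c\le n^{3/2}$, we have $L<86$. After 48 epochs with replacement, every pool therefore has $\Delta_1<0.008$.

## Appendix A. Sampling with Replacement

*Proof of Lemma IV.3.* Order $U$ uniformly at random as $\sigma_1,\dots,\sigma_u$, independently of $Y$ given $U$. We may take $S=\{\sigma_1,\dots,\sigma_m\}$. Writing $\mathrm{Ent}$ for Shannon entropy, set
$$a_l=I(\sigma_l;Y\mid\sigma_{<l})=\log(N-l+1)-\mathrm{Ent}(\sigma_l\mid\sigma_{<l},Y).$$

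Fix $l<u$ and let $N'=N-l+1$. Given $(\sigma_{<l},Y)$, the variables $\sigma_l$ and $\sigma_{l+1}$ have the same law on a set of $N'$ points, and they always differ. Two independent samples from this law differ with probability at most $1-1/N'$. Data processing for the event that the two differ gives
$$I(\sigma_l;\sigma_{l+1}\mid\sigma_{<l},Y)\ge\log\frac{N'}{N'-1}.$$
Consequently,
$$\mathrm{Ent}(\sigma_{l+1}\mid\sigma_{\le l},Y)\le\mathrm{Ent}(\sigma_l\mid\sigma_{<l},Y)-\log\frac{N'}{N'-1},$$
which says that $a_{l+1}\ge a_l$. By the chain rule,
$$I(S;Y)\le\sum_{l\le m}a_l\le\frac mu\sum_{l\le u}a_l=\frac mu I(U;Y).\qquad∎$$

*Proof of Lemma IV.4.* Let $\rho_s$ be the density of $K'_s(Y_{s-1},\cdot)$ with respect to $K_s(Y_{s-1},\cdot)$, evaluated at $Y_s$. Let $\Lambda_s=\rho_1\cdots\rho_s$ and $\Lambda_0=1$. All expectations are under $P$. Since $\mathbb E\Lambda_r=1$,
$$H^2(Q,P)=\tfrac12\mathbb E(\sqrt{\Lambda_r}-1)^2\le\tfrac12\mathbb E\frac{(\Lambda_r-1)^2}{\Lambda_r+1}=2\Big(\mathbb E\frac1{1+\Lambda_r}-\frac12\Big).\tag{4}$$

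For $x,\rho\ge0$ we have the identity
$$\frac1{1+x\rho}=\frac1{1+x}-\frac{x(\rho-1)}{(1+x)^2}+\frac{x^2(\rho-1)^2}{(1+x)^2(1+x\rho)}.$$
By Cauchy–Schwarz, $x(1+\sqrt\rho)^2\le(1+x)(1+x\rho)$. Hence the last term is at most $(\sqrt\rho-1)^2$.

Substitute $x=\Lambda_{s-1}$ and $\rho=\rho_s$. The middle term has conditional mean zero, so
$$\mathbb E\frac1{1+\Lambda_s}-\mathbb E\frac1{1+\Lambda_{s-1}}\le\mathbb E(\sqrt{\rho_s}-1)^2\le\mathbb E\,\mathrm{KL}\big(K'_s(Y_{s-1},\cdot)\,\|\,K_s(Y_{s-1},\cdot)\big).$$
Sum over $s$ and use (4). ∎

*Proof of Proposition IV.5.* We first justify the generation of a block from $A$. A sequence of $h$ independent uniform draws from $n$ indices partitions the positions $1,\dots,h$ according to which draws coincide. The law of this partition depends only on $n$ and $h$. Given the partition, the distinct indices form a uniform ordered sample without replacement.

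We may therefore draw the partition, order a uniform $h$-subset $A\subset[N]\setminus S$ at random, and assign its first elements to the classes of the partition. Given $A$, this procedure does not use $S$. A shorter last block ignores its unused draws.

Let $K_{s,S}$ be the kernel of block $s$ on $D_S$. The reference run has kernel $K_s=\mathbb E_SK_{s,S}$. This is a finite mixture, so $K_{s,S}\ll K_s$.

In block $s$ of the reference run, the fresh missing set $S_s$ and the set $A_s$ form a uniform disjoint pair, independent of $Y_{s-1}$. Apply Lemma IV.3 with $U=[N]\setminus A_s$, whose size is $N-h\ge n/2$. For every state $y$,
$$\mathbb E_S\,\mathrm{KL}\big(K_{s,S}(y,\cdot)\,\|\,K_s(y,\cdot)\big)=I(S_s;Y_s\mid Y_{s-1}=y)\le\frac{2m}n\,I(A_s;Y_s\mid Y_{s-1}=y).$$

Now apply Lemma IV.4 for each fixed $S$ and average over $S$. This proves the first bound for the whole sequence $(Y_0,\dots,Y_r)$, and hence for its last state. The second bound follows from
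$$H^2(P_S,P_{S'})\le2H^2(P_S,\bar P)+2H^2(P_{S'},\bar P),$$
since each of $S$ and $S'$ is uniform. Finally, $\tau\ge n/(4b)$ gives the stated count $r=\lceil T/\tau\rceil\le4k$. ∎

*Proof of Lemma IV.6.* The set $A_s$ is independent of $\Xi_s$, and $\xi$ is independent of $(A_s,\Xi_s,V_s)$. Therefore
$$I_s\le I(A_s;Y_s\mid\Xi_s)\le I(V_s;V_s+\sqrt\eta\,\xi\mid\Xi_s).$$
Gaussians maximize entropy at a given covariance, so the right side is at most
$$\tfrac12\,\mathbb E\log\det\big(I_d+\mathrm{Cov}(V_s\mid\Xi_s)/\eta\big).$$
Concavity of $\log\det$ gives the first inequality.

The minibatches of the reference run come from the pool and are independent of the initialization and the noise. Hence
$$\operatorname{tr}\Sigma_s\le\mathbb E\|V_s\|^2=\mathbb E\|Y_s\|^2-d\eta\le R^2-d\eta.$$
The AM–GM inequality for the eigenvalues gives the second inequality. ∎

*Proof of Lemma IV.7.* For $T\le T_0$, use Theorem IV.1(a). For $T>T_0$, fix $S$ and start a second run from the initial law at time $T-T_0$. Give both runs the same minibatches and noise from then on.

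Just before the final noise is added, their expected distance is at most $2Re^{-aT_0}\le2\sqrt\eta/n$. Two Gaussians with covariance $\eta I_d$ and means $v,v'$ have total variation distance at most $\|v-v'\|/(2\sqrt\eta)$. Thus the laws of $\theta_T$ and $\theta_{T_0}$ on $D_S$ satisfy $H^2\le\mathrm{TV}\le1/n$.

The triangle inequality now gives $\Delta_m(T)\le3\Delta_m(T_0)+6/n$. Apply Theorem IV.1(a) at time $T_0$. ∎

## Appendix B. The Lower Bound

*Proof of Lemma IV.8.* There are $J+1$ values of $p$. By (3), the numbers $p-o+1$, for $o\in O$, are $W$ distinct positive integers with sum at most $7W^2$. The number of such sets is at most
$$\binom{7W^2}{W}\Big/W!\le(7e^2)^W\le e^{4W}.$$
Including the failure state, there are at most $1+(J+1)e^{4W}\le e^{5W}$ states.

Now run the automaton without constraint (3). Until it has made $J$ moves, each draw causes a move with probability $W/n$. Since $J\le kW/2$, a Chernoff bound shows that it makes fewer than $J$ moves in $kn$ draws with probability at most $e^{-kW/8}\le1/4$.

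View $O$ as $W$ slots. Each move refills an independent uniform slot. Fix $j\le J$, read the first $j$ slot choices backwards, and extend this sequence by independent uniform choices. Let $\tau_1<\dots<\tau_W$ be the positions at which a slot appears for the first time.

Consider the age $p-o$, after move $j$, of the record in the slot that first appears at $\tau_l$. It equals $\tau_l-1$ if $\tau_l\le j$, and it is at most $j+W-1$ otherwise. In both cases it is at most $\tau_l+W$.

With $\tau_0=0$, the gaps $G_l=\tau_l-\tau_{l-1}$ are independent geometric variables with parameters $\pi_l=(W-l+1)/W$. They satisfy $\sum_l\tau_l=W\sum_l\pi_lG_l$. For $x\ge0$ we have $\Pr(\pi_lG_l>1+x)\le e^{-x}$, and so $\mathbb Ee^{\pi_lG_l/2}\le2e^{1/2}$. Therefore
$$\Pr\big(\text{(3) fails after move }j\big)\le\Pr\Big(\sum_l\pi_lG_l>5W\Big)\le(2e^{-2})^W\le e^{-W}.$$

A union bound over $j$ contributes at most $Je^{-W}\le1/4$. With probability at least $1/2$, the automaton thus makes $J$ moves without failing. In that event exactly $J$ records are crossed off. ∎

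*Proof of Theorem IV.1(b).*

*Parameters.* Set
$$\nu=\Big\lfloor\frac n{8m}\Big\rfloor,\quad W=\min\Big\{\Big\lfloor\frac L{20}\Big\rfloor,\nu\Big\},\quad J=\min\Big\{\Big\lfloor\frac{kW}2\Big\rfloor,\nu\Big\},\quad d'=\min\Big\{d,\Big\lfloor\frac{2\nu}{W+J}\Big\rfloor\Big\}.$$
For large $C$ we have $W\ge12$ and $4(J+2)\le e^W$. Indeed, if $W=\nu$ then $J\le W$. Otherwise $W\ge L/40$, and so $k\le e^{L/C}\le e^{W/2}$. Thus Lemma IV.8 applies.

We also have $J\ge W/3$, so $W+J\le4J$. If $d'<d$, then $d'J\ge\nu/4$. If $d'=d$, then $d'J\ge\min\{\nu/3,kdL/120\}$. Since $\nu\ge n/(16m)$, in both cases
$$d'J\ge\tfrac1{120}\min\{n/m,\ kdL\}.\tag{5}$$
Assign disjoint lists of $W+J$ pool records to the first $d'$ coordinates. At most $2\nu$ records are listed.

*The model.* Let $w^2=18\log(400(T+1))$. Number the automaton states $0,1,\dots$, with the initial state numbered $0$, and encode state $\sigma$ by the point $\sigma w\sqrt\eta$.

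For each pool record $z$ and each coordinate $v\le d'$, choose a smooth function $f_{z,v}:\mathbb R\to[0,e^{5W}w\sqrt\eta]$ as follows. Within distance $w\sqrt\eta/3$ of the code of a state, it equals the code of the state that automaton $v$ reaches on reading $z$. For $v>d'$, set $f_{z,v}=0$.

Take the prior $\mathcal N(0,\eta I_d)$ and the log-likelihoods
$$\ell_z(\theta)=\frac2{\eta n}\sum_{v=1}^d\Big(\int_0^{\theta_v}f_{z,v}(x)\,dx-\frac{\theta_v^2}4\Big)-C_z.$$
The sum is bounded above, so we can choose $C_z$ to make $\ell_z<0$. Then $e^{\ell_z(\theta)}$ is the probability of label 1 at input $z$ in a binary regression model, and we give every pool record the label 1.

Update (1) becomes
$$\theta_{t,v}=f_{z_t,v}(\theta_{t-1,v})+\sqrt\eta\,\xi_{t,v}.$$
For every sequence of records,
$$\mathbb E\|\theta_t\|^2\le d\eta(e^{10W}w^2+1)\le d\eta e^L=R^2.$$
Here we used $10W\le L/2$, and $w^2+1\le(k+\log n)^{C/2}\le e^{L/2}$ for large $C$.

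A coordinate follows its automaton exactly if its $T+1$ standard Gaussian variables, including the initial one, all have absolute value at most $w/3$. This fails with probability at most $2(T+1)e^{-w^2/18}=1/200$.

*Distinguishability.* For a listed record $i$, let $q_i$ be the probability that $i$ is crossed off in the final state of its automaton when the whole list is present.

Let $E_i$ be the event that $i\in S$ and no other listed record lies in $S\cup S'$. These events are disjoint, and
$$\Pr(E_i)\ge\frac mN\Big(1-\frac{2m\cdot2\nu}n\Big)\ge\frac m{4n}.$$

On $E_i$, round the relevant coordinate of $\theta_T$ to the nearest code and test whether $i$ is crossed off. The test accepts with probability at most $1/200$ under $P_S$, and with probability at least $q_i-1/200$ under $P_{S'}$. Since $\frac12(\sqrt x-\sqrt y)^2\ge x/4-y/2$, we get
$$H^2(P_S,P_{S'})\ge q_i/4-1/200.$$

By Lemma IV.8, the $q_i$ in each list sum to at least $J/2$. Each list has at most $4J$ records, so
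$$\Delta_m\ge\frac m{4n}\,d'\Big(\frac J8-\frac{4J}{200}\Big)\ge\frac{md'J}{40n}.$$
Inequality (5) completes the proof. ∎

## Appendix C. Bayesian Linear Regression

In this appendix, implicit constants depend only on the fixed parameters of (2). Define
$$a(x)=\frac\eta2(\alpha+n\beta x^2),\qquad\lambda(x)=-\log(1-a(x)).$$
Since $\eta=\Theta(n^{-2})$, both $a(x)$ and $\lambda(x)$ are $\Theta(1/n)$, and $|a(x)-a(x')|=\Theta(|x-x'|/n)$. Let $i_t$ be the record used at step $t$, and let
$$\Pi_t=\prod_{s=t+1}^T(1-a(x_{i_s})).$$

**Claim C.1.** For large $n$, every noiseless update is a contraction with factor at most $1-a(x_l)$, and SGLD has radius $R$ with $R^2=(c+n^{\gamma_1})^2+1/\alpha$ for all $T$. Moreover,
$$\theta_T=c-c\,\Pi_0-\frac{c\eta\alpha}2\sum_{t=1}^T\Pi_t+\omega+\zeta.\tag{6}$$
Given the sampled records, $\zeta$ is a centred Gaussian with variance at most $1/\alpha$. The term $\omega$ satisfies $|\omega|\le n^{\gamma_1}$, and it vanishes if all records have $y=cx$.

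*Proof.* A step on record $(x,y)$ is
$$\theta_t=(1-a(x))\theta_{t-1}+\Big(a(x)-\frac{\eta\alpha}2\Big)\frac yx+\sqrt\eta\,\xi_t,$$
which gives the contraction. For large $n$ we have $\eta\le a(x_l)/\alpha$. By induction, given the records, the mean of $\theta_t$ has absolute value at most $c+n^{\gamma_1}$, and its variance is at most $1/\alpha$.

Subtracting $c$ and unrolling gives (6), with $\zeta=\Pi_0\theta_0+\sqrt\eta\sum_t\Pi_t\xi_t$ and
$$\omega=\sum_{t=1}^T\Pi_t\Big(a(x_{i_t})-\frac{\eta\alpha}2\Big)\Big(\frac{y_{i_t}}{x_{i_t}}-c\Big).$$
The bound on $\omega$ follows from $\sum_t a(x_{i_t})\Pi_t=1-\Pi_0\le1$. ∎

*Proof of Lemma IV.9.* Here $T=n$. Let $\Pi^*=\Theta(1)$ be the product of $1-a(x)$ over the whole pool. On $D_i$, every order gives
$$\Pi_0=\frac{\Pi^*}{1-a(x_i)}.$$

Let $\bar\lambda$ be the average of $\lambda(x)$ over the pool. On $D_i$, the sum $\sum_{s>t}\lambda(x_{i_s})$ has mean $(n-t)\bar\lambda+O(1/n)$. Its variance is $O(1/n)$, since sampling without replacement has no larger variance than sampling with replacement. The function $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, so
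$$\mathbb E\big|\Pi_t-e^{-(n-t)\bar\lambda}\big|=O(n^{-1/2}).$$

Replacing each $\Pi_t$ in the sum in (6) by $e^{-(n-t)\bar\lambda}$ therefore causes an expected error of $O(c\eta\sqrt n)=o(1)$. Hence there is a number $\theta^*$, independent of $i$, such that on $D_i$,
$$\mathbb E\Big|\theta_n-\theta^*+\frac{c\,\Pi^*}{1-a(x_i)}\Big|=O(n^{\gamma_1}).$$

If $|x_i-x_j|\ge n^{-\kappa}$, the centres for $D_i$ and $D_j$ differ by $\Omega(n^{\gamma_2-1-\kappa})=\Omega(n^{\gamma_1+\kappa})$. By Markov's inequality, thresholding at their midpoint has both error probabilities $O(n^{-\kappa})$. Thus $H^2(P_i,P_j)\ge1-O(n^{-\kappa/2})$. ∎

*Proof of Lemma IV.10.* Set $\mu=(\gamma_2-1)/4$, $\lambda_0=\lambda(x_l)$, and
$$k=\Big\lfloor\frac{\mu\log n}{n\lambda_0}\Big\rfloor,\qquad T=kn,\qquad M=2k^2,\qquad g=\Big\lfloor\frac{\mu\log n}{\log M}\Big\rfloor.$$
Then $k=\Theta(\log n)$ and $g=\Theta(\log n/\log\log n)$. Both $e^{-T\lambda_0}$ and $M^{-g}$ are at least $n^{-\mu}$.

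The set $X$ consists of $g$ groups of $k$ records. The records in group $v$ have the covariate $x$ that solves
$$\lambda(x)=\lambda_0+M^{-v}/n.$$
This covariate lies in $[x_l,x_h]$ for large $n$, because $M\to\infty$. All other records have $x=x_l$, and every record has $y=cx$.

Let $N_v$ be the number of draws from group $v$. On any dataset obtained by removing one record from the pool, $N_v$ has mean and variance at most $k^2$. By Chebyshev's inequality, all $N_v$ are smaller than $M$ with probability at least $1-g/k^2=1-o(1)$.

On this event, the $N_v$ are the base-$M$ digits of $V=\sum_vN_vM^{-v}\in[0,1)$. Furthermore,
$$\Pi_0=e^{-T\lambda_0-V/n},\qquad\Pi_t=e^{-(T-t)\lambda_0}\big(1+O(1/n)\big).$$
Since $\sum_te^{-(T-t)\lambda_0}=O(n)$ and $c\eta=o(1)$, equation (6) becomes
$$\theta_T=\theta^*-c\,e^{-T\lambda_0}e^{-V/n}+\zeta+o(1),$$
where $\theta^*$ does not depend on which record was removed.

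Distinct values of $V$ differ by at least $M^{-g}$. The corresponding values of the second term therefore differ by at least $n^{\gamma_2-1-2\mu}/e=n^{2\mu}/e$, which tends to infinity. Since $\zeta$ has bounded variance, rounding recovers $V$, and hence every $N_v$, from $\theta_T$ with error probability $o(1)$. The same decoder works for all of the datasets.

Let $i$ lie in group $v$, and let $j\notin X$. Then $N_v\sim\mathrm{Bin}(T,k/n)$ on $D_j$, and $N_v\sim\mathrm{Bin}(T,(k-1)/n)$ on $D_i$. By the central limit theorem, $\Pr(N_v\ge k^2)$ tends to $1/2$ on $D_j$ and to $\Pr(\mathcal N(0,1)\ge1)<0.16$ on $D_i$. For large $n$,
$$H^2(P_i,P_j)\ge\tfrac12\big(\sqrt{0.5}-\sqrt{0.16}\big)^2-o(1)\ge0.04.$$
Since $|X|=kg=\Theta(\log^2n/\log\log n)$, this proves the first statement.

For the second, let group 1 consist of a single record $i$ instead. The decoder is unchanged. On $D_i$ we have $N_1=0$, whereas on $D_j$ we have $N_1\ge1$ with probability at least $1-e^{-k}$. Hence $H^2(P_i,P_j)\to1$. ∎
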